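\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\def\E{{\rm E}}
\def\R{\mathbb{R}}
\def\hatt{\widehat}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf A Note on Order-Preserving Density Estimators\\ and Confidence Bands}\\[0.8em]
{\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
A density estimator on $\R^d$ is order-preserving if increasing an observation makes the fitted distribution stochastically larger. We show that if such an estimator, linear or not, keeps its distribution function within mean uniform distance $O(n^{-1/2})$ of the empirical one throughout a certain smooth model with $d+2$ parameters, then its best possible $L_1$ rate is $n^{-3/8}$, $n^{-1/4}$, $n^{-1/8}$ for $d=1,2,3$, and it is inconsistent for $d\ge4$. For $d=1$, with the parameter drawn at random, any faster order-preserving estimator leaves every band of width $O(n^{-1/2})$ with probability tending to 1. If only the distribution function has to be monotone in the data, and signed estimates are allowed, the best rate in a suitable smooth parametric model is $n^{-1/4}$, up to logarithms, for every $d\ge2$.
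\end{abstract}

\section{Introduction}

A density estimate determines an estimate of the cumulative distribution function (cdf), and one would like the latter to stay close to the empirical cdf. Hjort and Walker (2001) observed that the standard kernel estimator fails this test. With a bandwidth of size $n^{-1/5}$, its cdf eventually leaves the usual confidence intervals at each point where the density has nonzero slope. They argued that bandwidths of size $n^{-1/4}$ should be considered optimal instead, although the error of the density estimate then grows from $n^{-2/5}$ to $n^{-3/8}$. Mildenberger (2011) reviews and analyses such bandwidth rules.

Kernels of higher order avoid the conflict; see Bickel and Ritov (2003) and Gin\'e and Nickl (2009). To our knowledge the conflict itself has been established only for particular linear smoothers, by expanding their bias, so it might be taken for a defect of those smoothers. In this note we show that it affects every method with one qualitative property: larger data give a larger fitted distribution. Among all such methods the $n^{-1/4}$ rule has the best possible rate. In four or more dimensions none of them can both be consistent and stay within mean distance $O(n^{-1/2})$ of the empirical cdf. This remains so when the density is known up to $d+2$ parameters.

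Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on $\R^d$, with empirical cdf $F_n$. Vectors are ordered coordinatewise, and `increasing' and `decreasing' are meant in the weak sense. An estimator assigns to each data set, measurably, a measure $\hatt\mu$ of total mass one, with cdf $\hatt F$. Signed measures are allowed, provided their total variation is bounded for each $n$. We write $\hatt\mu\psi=\int\psi\,d\hatt\mu$, and speak of a density estimator when $\hatt\mu$ almost surely has a density $\hatt f$. Put
\[ Z_n(x)=n^{1/2}\{\hatt F(x)-F_n(x)\}, \]
so that $\hatt F$ lies in a Kolmogorov--Smirnov band when $\|Z_n\|_\infty\le c$.

The estimator is {\it order-preserving} if $\hatt\mu\psi$ is increasing in each $X_i$ for every bounded increasing Borel function $\psi$. Kernel estimators with a nonnegative kernel and a nonrandom bandwidth have this property, and so do histograms on a fixed grid. Nonlinear examples on the line are the Grenander estimator for positive data, and estimators whose quantiles are fixed nonnegative combinations of the order statistics. The property is inherited by averages and bagged versions, and on the line by pointwise maxima, minima and medians of cdfs.

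Section 2 contains the main lower bound. Section 3 sharpens it on the line, shows that it is attained, and determines what is gained by weakening the order condition.

\section{The result}

Let $Q=[0,1]^d$, $J=[\frac14,\frac34]^d$ and $I=[\frac38,\frac58]^d$. Let $f_0$ be any density bounded away from zero on $Q$. Fix a smooth function $0\le w\le1$ which equals 1 on $J$ and is supported in the interior of $Q$; `smooth' always means $C^\infty$. With $p_0(y)=1$, $p_j(y)=y_j$ for $1\le j\le d$, and $p_{d+1}(y)=|y|^2$, our model is
\[ f_\theta=f_0-\partial_1\Bigl(w\sum_{k=0}^{d+1}\theta_kp_k\Bigr),\qquad\theta\in\Theta. \tag{2.1} \]
Here $\Theta$ is an open ball around 0, so small that the $f_\theta$ have a common positive lower bound on $Q$. Write $\mu_\theta$ and $F_\theta$ for the corresponding measure and cdf, and let
\[ b_n(\theta)=\sup_x|\E_\theta\hatt F(x)-F_\theta(x)|. \]
Since $F_n$ is unbiased, $n^{1/2}b_n(\theta)\le\E_\theta\|Z_n\|_\infty$.

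By a prior we mean a smooth probability density $\pi$ with compact support in $\Theta$. We write $b_\pi$ for the supremum of $b_n$ over this support. The symbols $\Pr$ and $\E$ without subscript refer to the joint law of $\theta$ and the data. Finally, let
\[ r_n=n^{-(4-d)/8}\quad\hbox{for }d\le3,\qquad r_n=1\quad\hbox{for }d\ge4. \]

\smallskip
{\it Theorem 1.} (a) For each prior $\pi$ there is a constant $C$, depending only on $\pi$ and the model, such that every order-preserving density estimator satisfies
\[ \Pr\{\|\hatt f-f_\theta\|_1\le\eps\}\le C\bigl[\eps\{1+(nh^d)^{1/2}\}+b_\pi/h^2\bigr] \tag{2.2} \]
for all $n$, all $\eps>0$ and all $0<h\le\frac1{16}$.

(b) Suppose that a sequence of order-preserving density estimators has $\|\hatt f-f_\theta\|_1=o_P(r_n)$ under almost every $\theta$. Then $n^{1/2}\sup_Ub_n\to\infty$ for every nonempty open $U\subset\Theta$. Moreover, for all $\theta$ in a dense $G_\delta$ subset of $\Theta$,
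\[ \limsup_n\, n^{1/2}b_n(\theta)=\limsup_n\,\E_\theta\|Z_n\|_\infty=\infty. \]

\smallskip
For $d\ge4$ the hypothesis of (b) is just consistency. The number $h$ in (a) is ours to choose, and the estimator need not have a bandwidth. The proof shows that it nevertheless behaves as if it had one of size at most $b_\pi^{1/2}$.

\smallskip
Proof. Fix a smooth probability density $\varphi$ supported in $\{|z|\le\frac12\}$. For $x\in I$ put
\[ \varphi_x(z)=h^{-d}\varphi(h^{-1}(z-x)),\qquad Y_x=(\hatt\mu-\mu_\theta)\varphi_x. \]
We shall show that every order-preserving estimator, with or without a density, satisfies
\[ \int_I\Pr\{|Y_x|<\gamma\}\,dx\le C\bigl[\gamma\{1+(nh^d)^{1/2}\}+b_\pi/h^2\bigr],\qquad\gamma>0. \tag{2.3} \]
Constants may change from line to line.

\smallskip
{\it Reduction to smooth estimators.} Let $X\in\R^{nd}$ be the data vector and $\xi$ an independent standard normal vector. Replace $\hatt\mu_X$ by $\E_\xi\,\hatt\mu_{X+\sigma\xi}$, which is again order-preserving, and let $\sigma\to0$ with $n$ fixed. The new $Y_x$ tends to the old one for almost every $X$. The new $b_\pi$ also tends to the old one, because the density of $X_i+\sigma\xi_i$ tends to $f_\theta$ in $L_1$, uniformly in $\theta$. By Fatou's lemma it suffices to prove (2.3) for the new estimator.

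We may therefore assume that, for bounded $\psi$, the statistic $\hatt\mu\psi$ is smooth with bounded derivatives, and that
\[ \partial(\hatt\mu\psi)/\partial X_{i1}=\Lambda_i\psi \]
for a finite signed measure $\Lambda_i$ depending on the data. Order preservation gives $\Lambda_i\psi\ge0$ whenever $\psi$ is increasing.

For smooth $g$ supported in the interior of $Q$, define
\[ S_g=-\sum_{i=1}^n\frac{\partial_1g(X_i)}{f_\theta(X_i)},\qquad
D_gT=\sum_{i=1}^n\frac{g(X_i)}{f_\theta(X_i)}\,\frac{\partial T}{\partial X_{i1}}, \]
where terms with $X_i\notin Q$ are zero. The score for $\theta_k$ is $S_{wp_k}$. For a bounded smooth statistic $T$ with bounded derivatives, integration by parts in each $X_{i1}$ gives
\[ \E_\theta(TS_g)=\E_\theta D_gT. \tag{2.4} \]

\smallskip
{\it A second moment controlled by the bias.} For $y,z\in Q$ let
\[ \Phi_y(z)=\int_0^{z_1}|(s,z_2,\ldots,z_d)-y|^2\,ds+(d+2)\sum_{j=2}^dz_j. \]
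Then, with derivatives taken in $z$,
\[ \partial_1\Phi_y(z)=|z-y|^2,\qquad
\partial_j\Phi_y(z)=2z_1(z_j-y_j)+d+2\ge|z-y|^2\quad(j\ge2). \tag{2.5} \]
Extend $\Phi_y$ to $\R^d$ by $\Phi_y(z)=\Phi_y(\tau z)$, where $\tau$ truncates each coordinate to $[0,1]$. The extension is bounded and increasing. Expanding the square shows that $\Phi_y(z)=\sum_kp_k(y)q_k(z)$, where the $q_k$ are fixed polynomials in $\tau z$. Consider the nonnegative variable
\[ \Gamma=\sum_{i=1}^n\frac{w(X_i)}{f_\theta(X_i)}\,\Lambda_i\Phi_{X_i}=\sum_kD_{wp_k}(\hatt\mu q_k). \]
By (2.4), $\E_\theta\Gamma=\sum_k(\partial/\partial\theta_k)\E_\theta\hatt\mu q_k$. The same expression for the true measure vanishes, since by (2.5)
\[ \sum_k\frac{\partial}{\partial\theta_k}\mu_\theta q_k=\int w\sum_kp_k\,\partial_1q_k=\int w(y)\,|y-y|^2\,dy=0. \]
Thus $\E_\theta\Gamma=\sum_k\partial B_k/\partial\theta_k$, where $B_k(\theta)=\E_\theta\hatt\mu q_k-\mu_\theta q_k$.

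For real $t$ and $a\ge1$ we have $(\tau t)^a=1-\int_0^1as^{a-1}1\{t\le s\}\,ds$. Hence each $q_k$ is a signed mixture, of finite total weight, of indicators $1\{z\le x\}$, where some coordinates of $x$ may be $+\infty$. It follows that $|B_k|\le Cb_n$, and integration by parts in $\theta$ gives
\[ \E\,\Gamma=-\sum_k\int B_k\,\frac{\partial\pi}{\partial\theta_k}\,d\theta\le Cb_\pi. \tag{2.6} \]

\smallskip
{\it Distant observations have little influence.} Fix a smooth $0\le\chi\le1$ which equals 1 on $\{|z|\le1\}$ and vanishes outside $\{|z|\le2\}$. For $x\in I$ let
\[ u_x(y)=(y_1-x_1)\chi(h^{-1}(y-x)),\qquad v_x(y)=w(y)(y_1-x_1)\{1-\chi(h^{-1}(y-x))\}. \]
Since $u_x$ is supported in $J$, we have $u_x(y)+v_x(y)=w(y)(y_1-x_1)$. Suppose that $v_x(y)\ne0$ and that $z$ is in the support of $\varphi_x$. Then $|y-x|\ge h$ and $|z-y|\ge\frac12|y-x|$, so
\[ |v_x(y)|\le w(y)|y-x|^2/h\le4w(y)|z-y|^2/h. \]
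Fix $y\in Q$ and a measurable function $s$ with $|s|\le1$, and let $\psi(z)=\int_Is(x)v_x(y)\varphi_x(z)\,dx$. With $C_0=4\max_j\|\partial_j\varphi\|_1$ we get
\[ |\partial_j\psi(z)|\le C_0h^{-2}w(y)|z-y|^2,\qquad j=1,\ldots,d. \]
By (2.5), the function $C_0h^{-2}w(y)\Phi_y-\psi$ is increasing on $Q$. As $\psi$ is supported in $J$, this function is unchanged by composition with $\tau$, and so it is increasing on $\R^d$. Therefore $\Lambda_i\psi\le C_0h^{-2}w(y)\Lambda_i\Phi_y$.

For given data, take $y=X_i$ and let $s(x)$ be the sign of $v_x(X_i)\Lambda_i\varphi_x$. Dividing by $f_\theta(X_i)$ and summing over $i$, we obtain
\[ \int_I|D_{v_x}Y_x|\,dx\le C_0h^{-2}\,\Gamma. \tag{2.7} \]

\smallskip
{\it Nearby observations carry little information.} Let $\partial^x=\partial/\partial\theta_1-x_1\partial/\partial\theta_0$. The score in this direction is $S_{u_x}+S_{v_x}$. Also $\partial^xf_\theta=-1$ on $J$, so $\partial^xY_x=1$ for fixed data. Choose a smooth $\rho$ with $|\rho|\le2\gamma$, $0\le\rho'\le1$, and $\rho'=1$ on $[-\gamma,\gamma]$. Applying (2.4) to the part $S_{v_x}$ of the score only, we find
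\[ \partial^x\E_\theta\rho(Y_x)=\E_\theta\rho'(Y_x)+\E_\theta\{\rho(Y_x)S_{u_x}\}+\E_\theta\{\rho'(Y_x)D_{v_x}Y_x\}. \]
Integrate this against $\pi$. The left side contributes at most $2\gamma\int|\partial^x\pi|\le C\gamma$ in absolute value. Further, $\E_\theta S_{u_x}^2=n\int(\partial_1u_x)^2/f_\theta\le Cnh^d$. Hence
\[ \Pr\{|Y_x|<\gamma\}\le\E\rho'(Y_x)\le C\gamma\{1+(nh^d)^{1/2}\}+\E|D_{v_x}Y_x|. \]
Integration over $x$, with (2.6) and (2.7), proves (2.3).

\smallskip
{\it Conclusion.} If $\|\hatt f-f_\theta\|_1\le\eps$ then $\int_I|Y_x|\,dx\le\eps$, so $|Y_x|<2\eps/|I|$ on at least half of $I$. Thus (2.3) implies (a).

For (b), suppose that $\sup_Ub_n\le Mn^{-1/2}$ along a subsequence. Take a prior supported in $U$, and let $h=An^{-1/4}$ and $\eps=\eta r_n$. Along the subsequence the right side of (2.2) is at most $C\{\eta(1+A^{d/2})+M/A^2\}$. This is below $\frac12$ if we choose $A$ large and then $\eta$ small. The left side tends to 1 by dominated convergence, a contradiction.

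Finally, $b_n$ is a supremum of continuous functions. The sets $\{\theta\colon n^{1/2}b_n(\theta)\le M\hbox{ for all }n\}$, $M=1,2,\ldots$, are therefore closed in $\Theta$, and we have just seen that they have no interior. Baire's theorem completes the proof. \hfill$\Box$

\smallskip
Some values of $\theta$ have to be excepted in (b). The estimator which ignores the data and reports $f_0$ is order-preserving, and is exact at $\theta=0$.

\section{Further Results and a Remedy}

We use two standard facts about the empirical process indexed by orthants; see van der Vaart and Wellner (1996). First, $\E\|F_n-F\|_\infty\le C_dn^{-1/2}$ for every $F$. Second, if $F$ has a density and $h\to0$, then
\[ W_n(h)=\sup_{\|x-x'\|_\infty\le h}|(F_n-F)(x)-(F_n-F)(x')|=o_P(n^{-1/2}). \tag{3.1} \]
On the line, (3.1) holds uniformly over any uniformly equicontinuous family of cdfs, by the quantile transformation. The $F_\theta$ form such a family.

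\subsection{Leaving the band with probability tending to 1.}

For $d=1$ we can pass from the mean of $Z_n$ to its value at a single point. This extends the theorem of Hjort and Walker, pointwise intervals included, to all order-preserving estimators, for most $\theta$ and $x$.

\smallskip
{\it Theorem 2.} Let $d=1$. Draw $(\theta,x)$ uniformly from $\Theta\times I$, and then the data from $f_\theta$. Suppose that $n^{-1/2}\le\delta_n\to0$, $\eps_n>0$ and $n\eps_n^2\delta_n^{1/2}\to0$. Then every sequence of order-preserving density estimators satisfies
\[ \Pr\{\|\hatt f-f_\theta\|_1\le\eps_n\ \hbox{ and }\ |\hatt F(x)-F_n(x)|\le\delta_n\}\to0. \]

\smallskip
In particular, if the $L_1$ error is $o_P(n^{-3/8})$ under almost every $\theta$, then $|Z_n(x)|\to\infty$ in probability. If it is $O_P(n^{-2/5})$, then $\Pr\{|Z_n(x)|>t_nn^{1/10}\}\to1$ for every $t_n\to0$. So the drift of size $n^{1/10}$, which Hjort and Walker computed for kernel estimators, cannot be reduced within the class.

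\smallskip
Proof. The uniform density on $\Theta$ is an $L_1$ limit of priors, so it is enough to let $\theta$ follow a prior. We drop the index from $\eps_n$ and $\delta_n$. Let $\widetilde F$ be the pointwise median of $F_n-3\delta$, $\hatt F$ and $F_n+3\delta$. It is the cdf of an estimator, and its bias is at most $3\delta$. Each value $\widetilde F(z)$ is decreasing in the data, which on the line is equivalent to order preservation. Hence (2.3) applies to the corresponding variables $\widetilde Y_x$.

Take $h=A_n\delta^{1/2}$, where $A_n\to\infty$ so slowly that $h\to0$ and $n\eps^2h\to0$. Let $\gamma=\eps^{1/2}(nh)^{-1/4}$. Then $\eps/\gamma=\gamma(nh)^{1/2}\to0$, and eventually $nh\ge1$ and $\gamma h\le\delta$. Put
\[ R_x=h^{-1}\int_{x-h/2}^{x+h/2}|\hatt f-f_\theta|. \]
Since $\int_IR_x\,dx\le\|\hatt f-f_\theta\|_1$, the probability that $\|\hatt f-f_\theta\|_1\le\eps$ and $R_x>\gamma$ is at most $4\eps/\gamma\to0$. By (3.1), $\Pr\{W_n(h)>\delta\}\to0$.

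On the remaining part of the event in the theorem, for $|z-x|\le h/2$,
\[ |\hatt F(z)-F_n(z)|\le\delta+hR_x+W_n(h)\le3\delta. \]
There $\widetilde F=\hatt F$ on the support of $\varphi_x$, and so $|\widetilde Y_x|\le\|\varphi\|_\infty\gamma$. By (2.3) this has probability at most $C\{\gamma(nh)^{1/2}+A_n^{-2}\}\to0$. \hfill$\Box$

\subsection{Bandwidths that attain the bound.}

From now on let $f_0$ be smooth and compactly supported. Let $K$ be the cdf of a smooth symmetric density supported in $[-1,1]$, and let $\hatt f_h$ be the product kernel estimator, with cdf
\[ \hatt F_h(x)=n^{-1}\sum_{i=1}^n\prod_{j=1}^dK(h^{-1}(x_j-X_{ij})). \]
For $h\le1$, Taylor expansion and the usual variance bound give, uniformly in $\theta$,
\[ b_n(\theta)\le Ch^2,\qquad \|\hatt F_h-F_n\|_\infty\le Ch^2+W_n(h), \]
\[ \E_\theta\|\hatt f_h-f_\theta\|_1\le\min\bigl[2,\,C\{h^2+(nh^d)^{-1/2}\}\bigr]. \]
With $h=an^{-1/4}$ we get $\E_\theta\|Z_n\|_\infty=O(1)$ and risk $O(r_n)$. For a given $c$, a small enough $a$ also puts $\hatt F_h$ inside the band with probability tending to 1. The rate $r_n$ in Theorem 1 is therefore exact.

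The same bounds give the trade-off at other levels of bias. For large $n$ and $0<\beta\le n^{-2/(d+4)}$,
\[ \inf\,\sup_\theta\E_\theta\|\hatt f-f_\theta\|_1\asymp\min\{1,\,n^{-1/2}\beta^{-d/4}\}, \tag{3.2} \]
where the infimum is over order-preserving density estimators with $\sup_\theta b_n(\theta)\le\beta$. For the upper bound take $h=a\beta^{1/2}$ above, with $a$ small. For the lower bound take $h=A\beta^{1/2}$ in (2.2), with $A$ large, and let $\eps$ be a small multiple of the right side of (3.2). The probability in (2.2) is then at most $\frac12$.

\subsection{A weaker order condition.}

Call an estimator {\it cdf-monotone} if each $\hatt F(x)$ lies in $[0,1]$ and is decreasing in every $X_i$. For $d\ge2$ this involves orthants only, whereas order preservation involves all increasing sets. Under this condition the dimension no longer affects the exponent.

\smallskip
{\it Theorem 3.} Let $d\ge2$.

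(a) There is a finite-dimensional model of smooth, compactly supported densities around $f_0$ with the following property. Every sequence of cdf-monotone density estimators with $\sup_\theta b_n(\theta)=O(n^{-1/2})$ satisfies
\[ \liminf_n\ n^{1/4}(\log n)^{1/2}\sup_\theta\E_\theta\|\hatt f-f_\theta\|_1>0. \]

(b) There is a cdf-monotone kernel estimator, with a signed kernel depending on $n$, such that
\[ \E_f\|Z_n\|_\infty=O(1),\qquad\E_f\|\hatt f-f\|_1=O\bigl(n^{-1/4}(\log n)^{d-1/2}\bigr) \]
for every smooth, compactly supported $f$. These bounds are uniform over (2.1) and over the model in (a).

\smallskip
Proof of (a). Let $\alpha$ and $\omega$ be smooth probability densities supported in $(0,\frac18)$ and $(\frac78,1)$, respectively. Let $0\le\kappa\le1$ be smooth, supported in $(\frac18,\frac78)$, and equal to 1 on $[\frac14,\frac34]$. Let $V$ be the span of $\alpha$, $\omega$, $\kappa$ and $s\mapsto s\kappa(s)$. For functions $a,a'$ on the line put
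\[ g_{a,a'}(y)=\Bigl\{a(y_1)a'(y_2)-\omega(y_1)\omega(y_2)\int a\int a'\Bigr\}\prod_{j\ge3}\omega(y_j). \]
The model consists of the densities $f_0+g$, with $g$ in a small ball in the span of $\{g_{a,a'}\colon a,a'\in V\}$. Fix a prior on it, and let $b=Mn^{-1/2}$ be an upper bound for the bias.

For $x\in[\frac14,\frac34]^2$ let $\hatt F(x)$ denote the marginal cdf of the first two coordinates. Take its mean, over $\theta$ and the data, when $X_i$ is replaced by $(s,t,\xi_3,\ldots,\xi_d)$, where the $\xi_j$ are independent with density $\omega$. Let $\Psi_x(s,t)$ be the sum of these means over $i$, less a constant chosen so that $\int\Psi_x\,\omega\otimes\omega=0$. This function is decreasing. Write $H_j(s)=1\{s\le x_j\}$. Differentiating the bias of $\hatt F(x)$ in the direction $g_{a,a'}$, and integrating by parts against the prior, we get
\[ \int\Psi_x\,a\otimes a'=\int H_1a\int H_2a'+O(b), \tag{3.3} \]
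uniformly in $x$ and in $a,a'$ from a bounded subset of $V$.

Let $A_1(s)=\int\Psi_x(s,t)\alpha(t)\,dt$ and $A_2(t)=\int\Psi_x(s,t)\alpha(s)\,ds$. On the square $(\frac18,\frac78)^2$, monotonicity gives
\[ 0\le\Psi_x\le A_j\le\int\Psi_x\,\alpha\otimes\alpha=1+O(b),\qquad j=1,2. \]
Dividing $\Psi_x$ by the last integral preserves (3.3) and changes $\Psi_x$ by $O(b)$ on this square. We may therefore suppose that $A_j\le1$ there. Put $e_j=|A_j-H_j|$. Use (3.3) with $a(s)=(x_1-s)\kappa(s)$ and $a'=\alpha$, and likewise in the other coordinate. This gives
\[ \int e_j(s)\,|s-x_j|\,\kappa(s)\,ds\le Cb,\qquad j=1,2. \tag{3.4} \]

The choices $(\kappa,\alpha)$, $(\alpha,\kappa)$ and $(\kappa,\kappa)$ in (3.3) give $\int(A_1A_2-\Psi_x)\,\kappa\otimes\kappa\le Cb$. Also
\[ \min(A_1,A_2)-A_1A_2=\min(A_1,A_2)\{1-\max(A_1,A_2)\}\le\min(e_1,e_2). \]
Bound the last minimum by $e_1(s)$ where $|t-x_2|\le|s-x_1|$, and by $e_2(t)$ elsewhere. By (3.4), its integral against $\kappa\otimes\kappa$ is at most $Cb$. Hence
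\[ \int\{\min(A_1,A_2)-\Psi_x\}\,\kappa\otimes\kappa\le Cb, \tag{3.5} \]
and here the integrand is nonnegative.

Now take $z\in[\frac38,\frac58]^2$ and $h\le\frac1{16}$, and let $B=z+[-h,h]^2$ and $R=z+(-2h,2h]^2$. Let $x$ be a corner of $R$. We have
\[ |\Psi_x-H_1H_2|\le\min(A_1,A_2)-\Psi_x+e_1+e_2, \]
and each point of $B$ differs from $x$ by at least $h$ in both coordinates. So (3.4) and (3.5) give $\int_B|\Psi_x-H_1H_2|\le Cb$. The alternating sum of $H_1H_2$ over the four corners equals 1 on $B$.

Let $a,a'$ be the indicators of the sides of $B$, and put
\[ S=\sum_{i=1}^n\frac{g_{a,a'}(X_i)}{f_\theta(X_i)},\qquad T_z=(\hatt\mu-\mu_\theta)(R\times\R^{d-2}). \]
Since $\E_\theta S=0$, the mean $\E(T_zS)$ is the alternating sum of the four integrals $\int_B\Psi_x$. Thus
\[ \E(T_zS)\ge4h^2-Cb\ge2h^2 \]
if $h$ is a large constant times $n^{-1/4}$. The terms of $S$ are bounded and have variance $O(h^2)$. By Bernstein's inequality, $|S|\le Ch(n\log n)^{1/2}$ except with probability at most $n^{-3}$, while always $|T_zS|\le Cn$. Therefore $\E|T_z|\ge C^{-1}h(n\log n)^{-1/2}$ for large $n$. Since $\int|T_z|\,dz\le16h^2\|\hatt f-f_\theta\|_1$, part (a) follows.

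\smallskip
Proof of (b). We round off the corner of the integrated product kernel along a hyperbolic surface. The shape is borrowed from hyperbolic cross approximation; see D\~ung, Temlyakov and Ullrich (2018).

Let $G$ and $m$ be smooth increasing functions such that $G=0$ on $(-\infty,1]$, $G=1$ on $[2,\infty)$, $m(s)=s$ for $s\le\frac12$, and $m(s)=1$ for $s\ge1$. For large $n$ put $h=n^{-1/4}$ and $\lambda=n^{-1/2}(\log n)^{-d}$. Writing $s_j=u_j+2h$, define
\[ L(u)=G\Bigl(\lambda^{-1}\prod_jm(s_j)\Bigr)\prod_jK(u_j/h),\qquad\hatt F(x)=n^{-1}\sum_{i=1}^nL(x-X_i). \]
The function $L$ is increasing, with values in $[0,1]$, and it vanishes unless all $s_j>h$. It does not depend on $u_j$ once $u_j\ge1$, and it equals 1 when all $u_j\ge1$. Hence $\hatt F$ is cdf-monotone, and it belongs to the kernel $\ell=\partial_1\cdots\partial_dL$, which has integral one and support in $[-h,1]^d$.

The quantities $s_jh^{-1}K'(u_j/h)$ and $s_jm'(s_j)/m(s_j)$ are bounded, and so are the functions $(r\,d/dr)^kG(r)$ for $k\le d$. Therefore $|\ell(u)|\le C/\prod_js_j$. Moreover $\ell(u)=0$ unless $\prod_js_j\ge2^{-d}\lambda$. A product of $d$ independent uniform variables has density $\{\log(1/v)\}^{d-1}/(d-1)!$, and it follows that
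\[ \int\ell^2\le C\lambda^{-1}(\log n)^{d-1}. \]
The estimate is supported in a fixed compact set. So by the Cauchy--Schwarz inequality,
\[ \E_f\|\hatt f-\E_f\hatt f\|_1\le Cn^{-1/4}(\log n)^{d-1/2}. \]

Next let $\Delta(u)=\prod_jK(u_j/h)-L(u)$. It takes values in $[0,1]$, and it vanishes unless all $s_j>h$ and $\prod_j\min(s_j,1)\le2^{d+1}\lambda$. Consider the larger set
\[ N=\Bigl\{u\colon\hbox{all }s_j>0,\ \prod_j\min(s_j,1)\le2^{2d+1}\lambda\Bigr\}. \]
Its intersection with any cube of fixed side has volume at most $C\lambda(\log n)^{d-1}=o(n^{-1/2})$. Hence $\E_f\hatt f_h-\E_f\hatt f=\Delta*\partial_1\cdots\partial_df$ is uniformly $o(n^{-1/2})$. As $\hatt f_h$ has bias $O(n^{-1/2})$, the risk bound follows.

Finally, round $x$ upwards to $x'\in h\mathbb Z^d$. If $\Delta(x-y)\ne0$, the rounding at most doubles each $s_j$, so $x'-y\in N$. The sets $x'-N$ have $O(h^{-d})$ different intersections with the support of $f$, each of probability at most $p=C\lambda(\log n)^{d-1}$. If $\nu_1,\nu_2,\ldots$ are the numbers of observations in them, Jensen's inequality gives
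\[ n\,\E_f\|\hatt F_h-\hatt F\|_\infty\le\E_f\max_l\nu_l\le\log\sum_l\E_fe^{\nu_l}\le C\log n+(e-1)np=o(n^{1/2}). \]
Together with the bounds of Section 3.2, which hold for any smooth, compactly supported $f$, this gives $\E_f\|Z_n\|_\infty=O(1)$. The constants depend only on the support of $f$ and on bounds for finitely many of its derivatives, which gives the uniformity. \hfill$\Box$

\section{Discussion}

The lower bounds above are not caused by a lack of information. The model (2.1) is linear in $\theta$, and a moment estimator of $\theta$ has error $O(n^{-1/2})$ for the density and the cdf alike. In this respect (3.2) differs from the bias--variance bounds of Derumigny and Schmidt-Hieber (2023), which hold for all estimators and draw on the richness of the model. The whole loss here is the price of respecting the order of the data.

For nonnegative kernels it is familiar that $h=O(n^{-1/4})$ and $nh^d\to\infty$ are incompatible when $d\ge4$. Theorem 1 shows that no order-preserving construction gets around this. Theorem 3 shows that, among signed estimators, its hypothesis cannot be weakened to monotonicity of the cdf when $d\ge3$.

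Several ingredients of the proof are classical. The test functions $1$, $y_j$ and $|y|^2$ are those of Korovkin's theory of positive linear operators; see Altomare and Campiti (1994). That monotonicity limits the accuracy of nonlinear methods too is known for difference schemes, from Harten, Hyman and Lax (1976). Integration by parts against a prior is the device behind the van Trees inequality (Gill and Levit, 1995). Bounding the probability of a short interval by integration by parts is standard in Malliavin calculus. What we add is the pair (2.6) and (2.7), by which a small bias of the cdf forces an arbitrary order-preserving estimator to be local.

Two limitations should be noted. A bandwidth chosen from the data will in general destroy order preservation, so our theorems do not cover such rules. Also, for $d\ge2$ our conclusion concerns the mean distance from $F_n$. If in addition $\sup_x{\rm Var}_\theta\hatt F(x)=O(n^{-1})$, then Chebyshev's inequality at a point of nearly maximal bias gives more: for the parameters in Theorem 1(b), the cdf leaves every band with probability tending to 1 along a subsequence. The truncation used for Theorem 2 need not preserve the multivariate stochastic order, and we do not know whether that theorem has a full analogue for $d\ge2$.

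\section*{References}

\begin{description}

\item {\sc Altomare, F. \& Campiti, M.} (1994). {\it Korovkin-type Approximation Theory and its Applications}, de Gruyter, Berlin.

\item {\sc Bickel, P.J. \& Ritov, Y.} (2003). Nonparametric estimators which can be ``plugged-in''. {\it Annals of Statistics} {\bf 31}, 1033--1053.

\item {\sc Derumigny, A. \& Schmidt-Hieber, J.} (2023). On lower bounds for the bias-variance trade-off. {\it Annals of Statistics} {\bf 51}, 1510--1533.

\item {\sc D\~ung, D., Temlyakov, V. \& Ullrich, T.} (2018). {\it Hyperbolic Cross Approximation}, Birkh\"auser, Cham.

\item {\sc Gill, R.D. \& Levit, B.Y.} (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} {\bf 1}, 59--79.

\item {\sc Gin\'e, E. \& Nickl, R.} (2009). An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. {\it Probability Theory and Related Fields} {\bf 143}, 569--596.

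\item {\sc Harten, A., Hyman, J.M. \& Lax, P.D.} (1976). On finite-difference approximations and entropy conditions for shocks. {\it Communications on Pure and Applied Mathematics} {\bf 29}, 297--322.

\item {\sc Hjort, N.L. \& Walker, S.G.} (2001). A note on kernel density estimators with optimal bandwidths. {\it Statistics and Probability Letters} {\bf 54}, 153--159. Also arXiv:2604.14181.

\item {\sc Mildenberger, T.} (2011). The discrepancy principle for choosing bandwidths in kernel density estimation. arXiv:1104.2190.

\item {\sc van der Vaart, A.W. \& Wellner, J.A.} (1996). {\it Weak Convergence and Empirical Processes}, Springer, New York.

\end{description}

\end{document}
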